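# How accurate must nested predictors be? Sharp error tolerances under distinct input delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how much uniform error the chain of predictors for distinct input delays can tolerate, when the initial state has size at most $R$ and the initial inputs are zero. For a wheeled robot (the Chaplygin sleigh) under linear damping, we determine this worst-case tolerance asymptotically exactly. If the steering delay is at least the drive delay, the tolerance is infinite. If it is shorter by $\Delta$, the tolerance is $(2+o(1))Re^{-(R-k)\Delta}$ as $R\to\infty$, where $k$ is the steering gain. In particular, an arbitrarily small constant bias in the steering predictor produces an exponentially growing solution, even when the drive predictor is exact. Up to a factor independent of $R$, the same law is the worst case over normalized, fully actuated, energy-conserving quadratic systems with uniform linear damping and strictly ordered delays, for any number $m\ge2$ of inputs. The cause is a coupling that the existing backstepping analysis omits: each predictor assumes that the faster channels will make no errors. We prove that semiglobal practical stability survives this coupling under the standard assumptions.

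## I. Introduction

We consider the system

$$\dot X(t)=f\big(X(t),U_1(t-D_1),\dots,U_m(t-D_m)\big),\tag{1}$$

with state $X\in\mathbb R^n$, scalar inputs $U_i$, a locally Lipschitz $f$, and delays $0<D_1\le\dots\le D_m$. We call $\Delta=D_m-D_1$ the *delay gap*. Given $C^1$ laws $\kappa_i$ that stabilize the delay-free plant, Bekiaris-Liberis and Krstic [2] apply $U_i=\kappa_i(P_i)$, where $P_i(t)$ predicts $X(t+D_i)$. These predictors are nested: $P_i$ continues $P_{i-1}$ with the first $i-1$ loops closed.

Bajraktari, Bhan, Krstic and Shi [1] replace each link of this chain by a neural operator with uniform error $\epsilon$. They give a sufficient bound on $\epsilon$ that depends on the desired region of attraction and on $m$. This leaves open how much accuracy is *necessary*.

With one delay, a prediction error acts as a sensor error on the delay-free loop. If that loop is globally input-to-state stable (ISS) with respect to sensor errors, and the error bound holds globally, a larger region requires no additional accuracy. We show that distinct delays behave differently. We make three contributions.

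1. For a wheeled robot with linear damping, we find the asymptotic tolerance, including its constant (Theorem 10). It is infinite for one order of the two delays and exponentially small in $R\Delta$ for the other.
2. For fully actuated, energy-conserving quadratic systems with uniform linear damping and strictly ordered delays, we find the worst-case tolerance up to a factor independent of $R$ (Theorem 8). Its asymptotic form involves neither $m$ nor the intermediate delays.
3. We identify a missing coupling in the target system of [1, Lemma 11]. The robot shows that the estimate [1, (42)] derived from it does not hold globally. We give a direct proof of semiglobal practical stability that accounts for the coupling (Theorem 6).

*(a) Compensation of distinct delays:* The design in [2] extends the single-delay nonlinear design of [11] and the linear design of [14]. For linear plants, safe implementation is treated in [13] and robustness to delay uncertainty in [12]. ISS under plant disturbances is studied for nonlinear multi-input systems in [6]. Our perturbations lie in the predictors themselves.

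*(b) Approximate predictors:* Numerical predictors are analyzed in [10], and learned predictors for one delay in [3], [4]. Like [1], these works give sufficient conditions. We know of no earlier matching necessary condition for nested predictors. The closest idea is the *prediction consistency* of [7], which requires the inputs used in a prediction to be those later applied. Inexact nested predictors violate this requirement, and we quantify the consequence. Small sensor errors can also defeat global stabilization without any delay [8]. In our examples, however, the delay-free loop is globally ISS with respect to both sensor and actuator errors.

*(c) Notation:* We write $|\cdot|$ for the Euclidean norm, $x^+=\max\{x,0\}$, $D_0=0$, and $v_j(t)=U_j(t-D_j)$ for the input arriving at time $t$. Differential inequalities hold almost everywhere. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ and are uniform in time, in the errors and in the initial state.

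## II. An error model for nested predictors

We begin with the predictor operators of [1], written in unscaled time.

**Definition 1 (Stage operators).** For $s\ge0$, let $\mathcal P_i^s(Q)=Z(s+D_i)$, where

$$\dot Z=f\big(Z,\kappa_1(Z),\dots,\kappa_{i-1}(Z),v_i(t),\dots,v_m(t)\big),\qquad Z(s+D_{i-1})=Q.\tag{2}$$

This uses only inputs issued before time $s$. The exact predictors are $P_0=X$ and $P_i(s)=\mathcal P_i^s(P_{i-1}(s))$.

**Definition 2 (Approximate feedback and tolerance).** Fix $\chi\in\{0,1\}$. Given measurable errors with $|e_i(s)|\le\epsilon$, set $Q_0=X$ and

$$\hat P_i=\mathcal P_i^s(Q_{i-1})+e_i,\qquad Q_i=\mathcal P_i^s(Q_{i-1})+\chi e_i,\qquad U_i=\kappa_i(\hat P_i),\tag{3}$$

with all signals evaluated at $s$. The *tolerance* $\epsilon^*(R)$ is the supremum of those $\epsilon$ for which, whatever the errors, every solution with $|X(0)|\le R$ and zero initial inputs is global and bounded.

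The case $\chi=1$ is the *chained* implementation of [1], in which each network receives the output of the previous one. The case $\chi=0$ is the *direct* implementation $\hat P_i=P_i+e_i$, in which no approximate prediction is passed along. Any uniformly $\epsilon$-accurate approximators generate such errors along a solution.

We call the concatenation $Z_s$ of the solutions (2) used in (3) the *forecast* made at time $s$. It equals $X$ on $[s,s+D_1]$ and jumps by $\chi e_i(s)$ at $s+D_i$.

The loop is a Volterra equation. Indeed, $v_i(t)$ is a locally Lipschitz function of $X(t-D_i)$ and of $v|_{[t-D_i,t]}$, measured in $L^1$. Solutions are therefore unique and depend continuously on $X(0)$. For globally Lipschitz data, and for the systems of Sections III and IV, one has $|v(t)|\le C(1+\int_0^t|v|)$ on bounded intervals, so solutions are global.

### A. Propagation of the errors

The transport equation in [1, Lemma 11] implies $\kappa_i(P_i(t))=\kappa_i(X(t+D_i))$. This holds for $i=1$. However, $P_2(t)$ assumes that the first channel will apply $\kappa_1(X)$ during $[t+D_1,t+D_2]$, whereas it will apply $\kappa_1$ to an inexact prediction. Thus even the exact $P_2(t)$ need not equal $X(t+D_2)$. The next lemma bounds the resulting error.

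**Lemma 3.** Suppose that $|f(x,u)-f(x',u')|\le C_f(|x-x'|+\sum_j|u_j-u_j'|)$ globally and that each $\kappa_j$ is globally $C_{\kappa_j}$-Lipschitz. Put $C_\kappa=C_f(1+\sum_jC_{\kappa_j})$. Then, for all $s\ge0$, both $|\hat P_i(s)-X(s+D_i)|$ and $|Z_s-X|$ are at most

$$H:=m\epsilon\,e^{2C_\kappa\Delta}.\tag{4}$$

*Proof.* Let $H_i=i\epsilon e^{2C_\kappa(D_i-D_1)}$. We show by induction that $\hat P_i(s)$ and $Q_i(s)$ lie within $H_i$ of $X(s+D_i)$ for all $s$. This is clear for $i=1$.

On $[s+D_i,s+D_{i+1}]$, the hypothesis gives $|v_j-\kappa_j(X)|\le C_{\kappa_j}H_i$ for $j\le i$. Hence $h=Z_s-X$ satisfies $|\dot h|\le C_\kappa(|h|+H_i)$. After a time $x$ in this interval,

$$|h|\le H_i(2e^{C_\kappa x}-1)\le H_ie^{2C_\kappa x}.$$

Adding $e_{i+1}$ gives the bound $H_{i+1}$. ∎

### B. Semiglobal practical stability

The following assumptions are implied by Assumptions 7–9 of [1].

**Assumption 4.** For $0\le j<m$, the solutions of $\dot X=f(X,\kappa_1(X),\dots,\kappa_j(X),\omega_{j+1},\dots,\omega_m)$ are bounded on bounded time intervals, uniformly over bounded sets of initial states and inputs.

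**Assumption 5.** There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that the solutions of $\dot X=f(X,\kappa(X)+\omega)$ satisfy $|X(t)|\le\beta(|X(0)|,t)+\gamma(\|\omega\|_\infty)$.

**Theorem 6.** Let Assumptions 4 and 5 hold, and fix the delays and $R>0$. There are $\epsilon_0,C_\kappa,L>0$ with the following property. If $\epsilon\le\epsilon_0$ and $|X(0)|+\sum_i\|U_i\|_{L^\infty(-D_i,0)}\le R$, then the solution is global and bounded, and

$$|X(t)|\le\beta\big(|X(D_m)|,t-D_m\big)+\gamma\big(Lm\epsilon\,e^{2C_\kappa\Delta}\big),\qquad t\ge D_m.\tag{5}$$

*Proof.* Let $X^0$ solve (1) on $[0,D_m]$ from the same data, with $v_j=\kappa_j(X^0)$ for $t\ge D_j$. By Assumption 4, $|X^0|\le B_0$ uniformly over the data. Set $B=\beta(B_0+1,0)+\gamma(1)+2$.

Replace $f$ and $\kappa$ by globally Lipschitz maps that agree with them for $|X|\le B$ and $|u_j|\le R+\max_{|X|\le B}|\kappa_j(X)|$. For the modified loop, Lemma 3 gives $v_j=\kappa_j(X)+\omega_j$ for $t\ge D_j$. Taking $\omega_j=0$ before $D_j$, we have $|\omega|\le LH$ with $L=1+\sum_jC_{\kappa_j}$.

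Choose $\epsilon_0$ so that $LH\le1$ and, by Gronwall's inequality, $|X-X^0|\le1$ on $[0,D_m]$. After $D_m$, as long as $|X|\le B-1$, Assumption 5 gives (5) and hence $|X|\le B-2$. So this bound holds for all time. All forecasts and predictions lie within $1$ of $X$, and the modification is never active. ∎

The constant $C_\kappa$ depends on $R$. The next two sections show that this dependence can force an exponentially small tolerance.

## III. Tolerance of energy-conserving systems

**Assumption 7.** We have $n=m$, $f(X,u)=F(X)+u$ and $\kappa_i(X)=-k_iX_i$ with $k_i>0$. The field $F$ is homogeneous quadratic, with $\langle F(X),X\rangle=0$ and $|F(X)|\le|X|^2$.

The last inequality is a normalization, obtained by scaling $X$. Euler's rigid-body equations have this form after a rescaling of the coordinates. Since the energy $|X|^2$ is conserved by $F$, Assumptions 4 and 5 hold, the latter with a linear gain. Define

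$$\mathcal E(R)=\frac{R^2}{\chi R+k}\,e^{-R\Delta}.\tag{6}$$

**Theorem 8.** Let $m\ge2$, $D_1<\dots<D_m$ and $k_1=\dots=k_m=k$.

(i) Fix $\lambda\in(0,1)$. For all large $R$, uniformly over the fields $F$ in Assumption 7, the following holds. If $\epsilon\le\lambda\mathcal E(R)$, then every solution with $|X(0)|\le R$ and zero initial inputs is bounded, and $\limsup_{t\to\infty}|X(t)|\le C\epsilon$ with $C$ independent of $R$.

(ii) Some $F$ in Assumption 7 has $\epsilon^*(R)\le(2e^{k\Delta}+o(1))\mathcal E(R)$.

Thus the worst-case tolerance lies between $\mathcal E(R)$ and $2e^{k\Delta}\mathcal E(R)$ asymptotically. The number of inputs and the intermediate delays affect how large $R$ must be, but not these two bounds. The proof rests on a sharper form of Lemma 3.

**Lemma 9.** Let Assumption 7 hold, with arbitrary gains and delays. Suppose that $|X|\le\rho$ on $[t_0,T]$. Let $\delta_i$ be the supremum of $|\hat P_i(s)-X(s+D_i)|$ over $t_0\le s\le T-D_i$, or zero if there is no such $s$. Then

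$$\delta_i\le\epsilon+\sum_{j<i}\big(\chi\epsilon+k_j\delta_j\min\{\Delta,1/\rho\}\big)e^{\rho(D_i-D_j)}.\tag{7}$$

Moreover, for every bounded solution, $\rho_\infty=\limsup_{t\to\infty}|X(t)|$ satisfies

$$\rho_\infty\le C\epsilon\,e^{\rho_\infty\Delta},\tag{8}$$

where $C$ depends only on $m$, $\Delta$ and the gains.

*Proof.* Differentiating $\langle F(h+\theta X),h+\theta X\rangle=0$ at $\theta=0$ gives $\langle DF(h)X,h\rangle=-\langle F(h),X\rangle$. Also $F(X+h)-F(X)=DF(h)X+F(h)$. Therefore

$$\langle F(X+h)-F(X),h\rangle=-\langle F(h),X\rangle\le|X||h|^2.\tag{9}$$

Let $h=Z_s-X$. After time $s+D_j$, channel $j$ contributes to $\dot h_j$ the term $-k_jh_j$ and a term of size at most $k_j\delta_j$. Hence

$$\tfrac{d}{dt}|h|\le\rho|h|+\sum_{j:\,s+D_j<t}k_j\delta_j,$$

with a jump of at most $\chi\epsilon$ at each $s+D_j$. Integration gives (7).

By induction, (7) yields $\delta_i\le C\epsilon e^{\rho(D_i-D_1)}$. On $[t_0+D_m,T]$ we also have

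$$\tfrac{d}{dt}|X|\le-(\min_ik_i)|X|+\sum_ik_i\delta_i.\tag{10}$$

Take $\rho>\rho_\infty$, $t_0$ large and $T=\infty$, and let $\rho\downarrow\rho_\infty$. This proves (8). ∎

*Proof of Theorem 8.* (i) Put $\sigma=(\chi+k/R)\epsilon$, so that $\sigma\le\lambda Re^{-R\Delta}$ and $\epsilon\le R\sigma/k$. Let $\rho=R+1/R$ and $t_0=0$, and let $T\le\infty$ be the first time at which $|X|=\rho$.

We have $\delta_1\le\epsilon$, so the term $j=1$ in (7) is at most $\sigma e^{\rho(D_i-D_1)}$. By induction on $i\ge2$, each remaining term is at most this bound times $O(Re^{-R(D_2-D_1)})+O(1/R)$. Consequently $\delta_m\le(\lambda+o(1))R$, while $\delta_1,\dots,\delta_{m-1}$ are exponentially small in $R$.

Before $D_m$ we have $\frac{d}{dt}|X|\le k\sum_{j<m}\delta_j$, so $T>D_m$. After $D_m$, inequality (10) gives $T=\infty$ and $\rho_\infty\le(\lambda+o(1))R$. Then (8) gives $\rho_\infty\le1$, and a second application gives $\rho_\infty\le Ce^\Delta\epsilon$.

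(ii) Let $(X_1,X_m)$ be the state $(p,r)$ of the robot (11) below, and let the other components of $F$ vanish. Start the other states at zero, take $e_2=\dots=e_m=0$, and let $e_1$ point along $X_1$. The other states then stay at zero, and Theorem 10(ii)(b) applies with $\ell=k$. ∎

## IV. The exact tolerance of a wheeled robot

The experiment in [1] is a kinematic unicycle with a short steering delay and a longer drive delay. We keep this arrangement but include inertia. Let the center of mass lie a distance $\xi$ behind the axle, and let $M$ be the mass and $J$ the moment of inertia about the axle's midpoint. The speed $S$ and yaw rate $\Omega$ obey the Chaplygin sleigh equations [5],

$$M\dot S=-M\xi\Omega^2+\text{force},\qquad J\dot\Omega=M\xi S\Omega+\text{torque}.$$

With $p=\xi\sqrt{M/J}\,\Omega$, $r=M\xi S/J$ and rescaled inputs, these become

$$\dot p=rp+U_{\rm s}(t-D_{\rm s}),\qquad\dot r=-p^2+U_{\rm d}(t-D_{\rm d}).\tag{11}$$

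We use $\kappa_{\rm s}=-kp$ and $\kappa_{\rm d}=-\ell r$ with arbitrary gains $k,\ell>0$. Assumption 7 then holds for $X=(p,r)$.

**Theorem 10.** Consider (11) under (3), with $\chi\in\{0,1\}$.

(i) If $D_{\rm s}\ge D_{\rm d}$, then $\epsilon^*(R)=\infty$. For every $\epsilon$, every initial state and all bounded initial inputs, the solution is bounded and $\limsup|X(t)|\le C\epsilon$. The constant $C$ depends only on $k,\ell,\Delta$.

(ii) If $D_{\rm s}<D_{\rm d}$, then

$$\epsilon^*(R)=(2+o(1))\,\frac{R^2}{\chi R+k}\,e^{-(R-k)\Delta}.\tag{12}$$

More precisely, fix $\lambda>0$ and let $\epsilon=2\lambda e^{k\Delta}\mathcal E(R)$. Take $R$ large and the initial inputs zero.

- (a) If $\lambda<1$, every solution with $|X(0)|\le R$ is bounded, and $\limsup|X(t)|\le C\epsilon$ with $C$ independent of $R$.
- (b) If $\lambda>1$, take $e_2=0$ and the constant bias $e_1=(\epsilon,0)$. Then some solution with $|X(0)|<R$ grows exponentially.
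- (c) If $\lambda>1$, there is a smooth map $N$ with $|N|\le\epsilon$ such that, for $e_2=0$ and $e_1=N(P_1)$, all solutions from a nonempty open subset of $\{|X(0)|<R\}$ grow exponentially.

We first explain the mechanism. Fast forward motion is directionally unstable, and a steering bias can balance this instability at a very small yaw rate. The drive predictor assumes that the bias will be absent. It therefore forecasts that the robot will spin around and roll backward. It commands the force that would brake this backward motion, and that force accelerates the real robot.

The theorem has three consequences.

- The largest safe radius is $\Delta^{-1}\big(\log\frac1\epsilon+(2-\chi)\log\log\frac1\epsilon\big)+O(1)$ as $\epsilon\to0$. Each additional digit of accuracy adds only a bounded amount to it.
- Shortening the steering delay below the drive delay turns an infinite tolerance into an exponentially small one.
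- In (b) with $\chi=0$, we have $\sum_i|\kappa_i(\hat P_i)-\kappa_i(P_i)|=k\epsilon$ at all times, yet the state is unbounded. Hence no global estimate of the form [1, (42)] holds.

The proof occupies four subsections. The first three concern (ii).

### A. A Riccati bound for the forecast

Put $Y(t)=X(t+D_1)=P_1(t)$, and from now on let $(p,r)$ denote the components of $Y$. Since the initial inputs vanish, $X(0)\mapsto Y(0)$ is a norm-preserving diffeomorphism. The loop becomes

$$\dot p=(r-k)p+d,\qquad\dot r=-p^2+v,\tag{13}$$

where $d=-ke_{1,p}$ and $v(t)=U_{\rm d}(t-\Delta)$. In particular, $v=0$ on $[0,\Delta)$. For $t\ge\Delta$ we always write $s=t-\Delta$. Then

$$v(t)=-\ell\big(\tilde r(t)+e_{2,r}(s)\big),\tag{14}$$

where the forecast $\tilde Y=(\tilde p,\tilde r)$ solves (13) on $[s,t]$ with $d=0$ and $\tilde Y(s)=Y(s)+\chi e_1(s)$.

Define $p_0=\tilde p(s)$, $I(\theta)=\int_s^\theta\tilde p^2$ and

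$$W(\theta)=\tilde r(s)+\int_s^\theta v=r(\theta)+\int_s^\theta p^2+\chi e_{1,r}(s).\tag{15}$$

Thus $\tilde r=W-I$. We also put

$$G(\zeta)=\frac{2\zeta^2}{1+\zeta^2},\qquad\sigma=\Big(\chi+\frac kR\Big)\epsilon=2\lambda Re^{-(R-k)\Delta}.$$

Notice that $\epsilon$ is exponentially small in $R$.

**Lemma 11.** Let $a\ge1$, $|p_0|\le1$ and $\zeta=|p_0|e^{a\Delta}/(2a)$. There is a constant $C$, depending only on $\Delta$, such that:

- if $W\ge a+k$ on $[s,t]$, then $I(t)\ge aG(\zeta)-C$;
- if $W\le a+k$ on $[s,t]$, then $I(t)\le aG(\zeta)+C$.

*Proof.* We have $\frac{d}{d\theta}\tilde p^2=2(W-k-I)\dot I$ and $\dot I\ge0$. In the first case, integration gives $\dot I\ge p_0^2+2aI-I^2$. In the second case it gives the reverse inequality.

The solution of the corresponding equation that starts at zero has, after time $\Delta$, the value

$$a+b\,\frac{z^2-1}{z^2+1},\qquad b=\sqrt{a^2+p_0^2},\qquad z=\frac{|p_0|e^{b\Delta}}{a+b}.$$

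Here $b=a+O(1/a)$ and $z=\zeta(1+O(1/a))$. Since $zG'(z)$ is bounded, this value differs from $aG(\zeta)$ by a bounded amount. The comparison principle completes the proof. ∎

Since $G(1)=1$, the forecast speed changes sign near $\zeta=1$. This is the source of the constant in (12).

### B. Divergence above the threshold

Let $\lambda>1$. Fix $\eta\in(0,\frac13)$ and $\lambda_1$ with $1<\lambda_1<(1-3\eta)\lambda$. Since $G(\lambda_1)>1$, we can fix $\nu>0$ with

$$\ell\big(G(\lambda_1)e^{-\nu\Delta}-1\big)>\nu.\tag{16}$$

Set $y=rp/(k\epsilon)$. Take $e_2=0$ and $e_1=(\epsilon\psi(y),0)$, where $\psi:\mathbb R\to[1-3\eta,1]$ is smooth. Take $r(0)\in(R-2/R,\,R-1/R)$.

**Lemma 12.** For large $R$, on any interval $[0,T]$ on which $y\in[1-3\eta,2]$,

$$\underline r(t):=(R-3/R)e^{\nu(t-\Delta)^+}<r(t)<\bar r(t):=Re^{2\ell(t-\Delta)^+},$$

and $\dot r/r=O(1)$.

*Proof.* While $r\ge\underline r$, the yaw rate $p=k\epsilon y/r$ is exponentially small in $R$. The bounds therefore hold on $[0,\Delta]$, where $\dot r=-p^2$.

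Suppose that $t>\Delta$ and $\underline r\le r\le\bar r$ on $[0,t]$. By (15), $r\le W\le r+o(1)$ on $[s,t]$. By (14),

$$\dot r(t)=\ell\big(I(t)-r(t)\big)+o(1).\tag{17}$$

Put $x=(s-\Delta)^+$. Since $r(s)\le Re^{2\ell x}$,

$$p_0=\epsilon\Big(\frac{ky(s)}{r(s)}+\chi\psi(y(s))\Big)\ge(1-3\eta)\sigma e^{-2\ell x}.$$

Apply Lemma 11 with $a=\underline r(s)-k$. Using $a\le Re^{\nu x}$ and $\underline r(s)\ge(R-3/R)(1+\nu x)$, we obtain

$$\zeta\ge(1-3\eta)\lambda\exp\Big(-\frac{3\Delta}R+\big[(R-3/R)\nu\Delta-\nu-2\ell\big]x\Big)\ge\lambda_1.$$

Hence $I(t)\ge G(\lambda_1)e^{-\nu\Delta}\underline r(t)-O(1)$. If $r(t)=\underline r(t)$, then (16) and (17) give $\dot r(t)>\nu\underline r(t)$. This excludes a first contact with $\underline r$.

Since $G\le2$, Lemma 11 also gives $I(t)\le2\max_{[s,t]}r+O(1)$. If $r(t)=\bar r(t)$, then $\dot r(t)\le\ell\bar r(t)+O(1)<2\ell\bar r(t)$. This excludes a first contact with $\bar r$.

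Finally, $I\ge0$ gives $\dot r\ge-2\ell r$. Thus $\max_{[s,t]}r\le e^{2\ell\Delta}r(t)$, and (17) yields $\dot r/r=O(1)$. ∎

On such an interval, (13) gives

$$\dot y=r\big(y-\psi(y)\big)+(\dot r/r-k)y=r\big(y-\psi(y)\big)+O(1).\tag{18}$$

For (c), choose $\psi$ with $\psi(1-2\eta)=1-3\eta$ and $\psi(1-\eta)=1$. By (18), $y$ cannot leave $[1-2\eta,1-\eta]$. Lemma 12 then gives exponential growth for an open set of initial states, all of norm less than $R$. The required map is $N(p,r)=(\epsilon\psi(rp/(k\epsilon)),0)$.

For (b), take $\psi\equiv1$ and use Ważewski's argument [9]. By (18), $y$ crosses both ends of $[1-\eta,1+\eta]$ strictly outward. Fix $r(0)$ and vary $y(0)$ over this interval. The values that exit through the lower end and those that exit through the upper end form disjoint, nonempty, relatively open sets. By connectedness, some value never exits. Lemma 12 applies to its solution for all time.

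### C. Stability below the threshold

Let $\lambda<1$ and $|Y(0)|\le R$, and allow arbitrary errors of size at most $\epsilon$. The key quantity is

$$g=\tfrac12(|Y|+r)\in[0,|Y|].$$

It satisfies $r=g-p^2/(4g)$ when $g>0$. From (13),

$$\dot g\le-\tfrac12p^2+\frac g{|Y|}\,v+k\epsilon.\tag{19}$$

The same quantity controls the forecast error $h=\tilde Y-Y$. For the robot, the quadratic form in (9) is $rh_p^2-ph_ph_r$, whose largest eigenvalue is $g$. Hence

$$|h(t)|\le\chi\epsilon\,e^{\int_s^tg}+k\epsilon\int_s^te^{\int_\theta^tg}\,d\theta,\qquad|v(t)+\ell r(t)|\le\ell\big(|h(t)|+\epsilon\big).\tag{20}$$

As long as $g\le R+1$, (20) gives $|h(t)|\le\sigma e^{(R+1)\Delta}=O(R)$. By (19), there are then constants $C_0$ and $K=2\sqrt{C_0}$ such that

$$\dot g\le C_0R,\qquad\text{and}\qquad\dot g\le-C_0R\ \text{ if }|p|\ge K\sqrt R.\tag{21}$$

If $g\ge R/2$ and $|p|\le2K\sqrt R$, then both $r$ and $|Y|$ equal $g+O(1)$.

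Fix $\eta\in(0,\frac14)$ with $G(\lambda/(1-2\eta))\le1-3\eta$, which is possible because $G(\lambda)<1$. Let $T$ be the first time at which $g\notin((1-\eta)R,\,R+1)$.

**Lemma 13.** For large $R$, we have $T<\infty$ and $g(T)\le(1-\eta)R$.

*Proof.* We have $g(0)\le R$, and $\dot g\le k\epsilon$ on $[0,\Delta]$. It therefore suffices to prove $\dot g\le-cR$ on $[\Delta,T)$ for some $c>0$.

On $[0,T)$, wherever $|p|\le2K\sqrt R$, we have

$$r-k\ge(1-\tfrac32\eta)R.\tag{22}$$

So $|p|$ can cross the level $K\sqrt R$ only upward. There is thus $T_1\le T$ such that $|p|<K\sqrt R$ on $[0,T_1)$ and $|p|\ge K\sqrt R$ on $[T_1,T)$. In view of (19), (21) and $g/|Y|\ge\frac12$ on $[0,T_1)$, it remains to show that

$$v(t)\le-\ell\eta R\qquad\text{for }\Delta\le t<T_1.\tag{23}$$

We use induction over time steps of length $R^{-2}$, so we may assume that $v\le0$ on $[0,t-R^{-2}]$. Since $v=O(R)$ on $[0,t]$ by (20), we obtain

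$$W(\theta)\le r(0)+\epsilon+\int_0^\theta v\le R+O(1/R),\qquad\theta\in[s,t].\tag{24}$$

*Case 1: $\int_s^tg\le R\Delta-\frac14\log R$.* Since $g\ge R/2$, (20) gives

$$|h(t)|\le\epsilon(\chi+2k/R)e^{\int_s^tg}=O(R^{3/4}).$$

Hence $\tilde r(t)\ge(1-\eta-o(1))R$, and (23) follows from (14).

*Case 2: $\int_s^tg>R\Delta-\frac14\log R$.* Solve the first equation of (13) backward from $t$. Using $r=g+O(1)$ and (22),

$$|p(s)|\le K\sqrt R\,e^{-\int_s^t(r-k)}+\frac{k\epsilon}{(1-\frac32\eta)R}.$$

The first term is $O(R^{3/4}e^{-R\Delta})=o(\sigma)$. Therefore $|p_0|\le\sigma/(1-\frac32\eta)+o(\sigma)$.

By (24), Lemma 11 applies with $a=R-k+O(1/R)$ and $\zeta\le\lambda/(1-2\eta)$. It gives $I(t)\le(1-3\eta)R+O(1)$. By (15), $W(t)\ge(1-\eta)R-O(1)$. Hence $\tilde r(t)\ge2\eta R-O(1)$, and (23) follows again. ∎

We next show that $g<(1-\eta/2)R$ for all $t\ge T$. Suppose that $t_2>T$ is the first time of equality. Then $t_2>\Delta$, because $\dot g\le k\epsilon$ on $[0,\Delta]$. Also $t_2-T\ge\eta/(2C_0)$ by (21).

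Put $\tau=\min\{\Delta,\eta/(4C_0)\}$. For $t$ slightly below $t_2$, we have $g\le(1-\eta/2)R$ on $[t-\tau,t]$, and $g\le R+1$ before that. By (20),

$$|h(t)|\le(1+k\Delta)\,\epsilon\,e^{(R+1)\Delta-\eta\tau R/2}=o(1).\tag{25}$$

If $|p(t)|<K\sqrt R$, this gives $v(t)\le-\ell R/2$, so $\dot g<0$ by (19). Otherwise $\dot g<0$ by (21). Thus $g$ decreases just before $t_2$, which is a contradiction.

It follows that (25) holds for all $t\ge T+\Delta$. Then (13) and (20) give $\frac{d}{dt}|Y|\le-\min\{k,\ell\}|Y|+o(1)$. The solution is therefore bounded, with $\rho_\infty\le1$, and (8) gives $\rho_\infty\le C\epsilon$. This proves (a). Together, (a) and (b) prove (12).

### D. The opposite order of the delays

If $D_{\rm s}=D_{\rm d}$, both predictions lie within $2\epsilon$ of the future state, and (i) follows from (10).

Let $D_{\rm s}>D_{\rm d}$ and again put $Y(t)=X(t+D_1)$. Now

$$\dot p=rp+v,\qquad\dot r=-p^2-\ell r+d,\qquad|d|\le\ell\epsilon.\tag{26}$$

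The forecast solves (26) on $[s,t]$ with $d=0$, starting within $\epsilon$ of $Y(s)$. For $t\ge\Delta$, it determines the torque through $|v(t)|\le k(|\tilde Y(t)|+\epsilon)$.

The function $V=2|Y|+r$ satisfies $|Y|\le V\le3|Y|$, and

$$\begin{aligned}\dot V&\le-\ell V-p^2+2|p|\Big(\ell+\frac{|v|}{|Y|}\Big)+3|d|\\&\le-\ell V+\Big(\ell+\frac{3|v|}V\Big)^2+3\ell\epsilon.\end{aligned}$$

If $|v|\le\bar v$, then $\dot V\le-\ell V/2$ whenever $V\ge C_1(1+\epsilon+\bar v^{2/3})$, for a constant $C_1$ depending only on $\ell$. On any interval $[t_0,t]$ where $|v|\le\bar v$, it follows that

$$|Y(t)|\le3e^{-\ell(t-t_0)/2}|Y(t_0)|+C_1\big(1+\epsilon+\bar v^{2/3}\big).\tag{27}$$

The same bound holds for forecasts. The gain from the steering torque to the state is thus sublinear.

Let $\bar v(t)=\sup_{[0,t]}|v|$. Applying (27) to the solution and then to the forecast gives

$$\bar v(t)\le\sup_{[0,\Delta)}|v|+C\big(|Y(0)|+1+\epsilon+\bar v(t)^{2/3}\big).$$

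So $v$ is bounded, and by (27) so is $Y$. The same argument at large times shows that $v_\infty=\limsup|v(t)|$ satisfies $v_\infty\le C(1+\epsilon+v_\infty^{2/3})$. Hence $\rho_\infty\le C(1+\epsilon)$.

For $\epsilon\ge1$, this is the claim. For $\epsilon\le1$, it bounds $\rho_\infty$ by a constant, and (8) gives the claim. The proof of Theorem 10 is complete. ∎

## V. Conclusion and Future Work

Under the standard assumptions, approximate nested predictors give semiglobal practical stability (Theorem 6). The accuracy they need, however, can be exponentially small in the product of the radius and the delay gap, even when the delay-free loop is globally ISS. For the linearly damped robot we found this accuracy asymptotically exactly, and showed that the order of the two delays decides whether any restriction is needed (Theorem 10). In the class of Theorem 8, the same law is the worst case, up to a factor independent of the radius, for every number $m\ge2$ of inputs.

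These are worst-case results for the error model (3), with linear nominal laws. They show what a uniform error bound can certify, and do not assert that a particular trained network will diverge. It remains open which nonlinear nominal laws restore a tolerance independent of $R$, and whether bounds on the derivatives of the approximation error can do the same.
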